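# Instance-Wise Sample Complexity Bounds for Entropic Best Policy Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider best policy identification in finite-horizon MDPs under the entropic risk measure with parameter $\beta$. Essakine and Vernade (2026) proved that, for small $\varepsilon$, about $SAH\,e^{|\beta|G_{\max}}/(\beta\varepsilon)^2$ episodes suffice, where $G_{\max}$ is the largest achievable return. We replace the factor multiplying $SAH$ by a local testing time $\mathcal T_\varepsilon$, which can be polynomial in $H$ even when $G_{\max}=H$. Our algorithm uses $\widetilde{\mathcal O}(SAH\,\mathcal T_\varepsilon)$ episodes at every accuracy, with no additive term. Conversely, on every MDP, any algorithm that certifies the value of its policy needs $\Omega(\mathcal T_\varepsilon)$ episodes. For such algorithms, this determines the exponential part of the sample complexity instance by instance. As a special case we obtain the minimax sample complexity, up to logarithms, over the whole range of $\varepsilon$. The proof combines reward-independent exploration, monitored by a row-wise holdout test, with a dimension-free comparison of Hellinger balls.

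## 1. Introduction

The entropic risk measure is a classical way to make a control objective sensitive to the tails of the return while retaining dynamic programming (Howard and Matheson, 1972). It has a statistical price. A transition of probability $e^{-|\beta|H}$ can change the value by a constant, so learning may take exponentially many episodes.

Essakine and Vernade (2026) quantified this price in the forward model. Their upper and lower bounds both scale as $e^{|\beta|G_{\max}}$ when $\varepsilon$ is small, and they propose problem-specific analyses as future work. Their lower bound concerns one constructed MDP, whereas their upper bound is exponential on every MDP with $G_{\max}$ of order $H$. This leaves open which MDPs are exponentially hard, and with what exponent.

We answer through a testing problem. Consider two MDPs near the true one whose optimal values differ by more than $\varepsilon$. Let $\mathcal T_\varepsilon$ be the number of episodes needed to tell the hardest such pair from the truth when the learner may use *any* policy. Our contributions are as follows.

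- We give an $(\varepsilon,\delta)$-PAC algorithm that uses $\widetilde{\mathcal O}(SAH\,\mathcal T_\varepsilon)$ episodes for all $\varepsilon>0$ and $\beta\ne0$, without knowing $\mathcal T_\varepsilon$ (Theorem 5).
- We prove a lower bound $\Omega(\mathcal T_\varepsilon)$ on every MDP for algorithms that certify their output (Theorem 3).
- We bound $\mathcal T_\varepsilon$ explicitly (Proposition 6). This extends the theorem of Essakine and Vernade to all accuracies, with a second-order term that we show is optimal (Theorem 4).
- We exhibit two MDPs with the same rewards, optimal policy and optimal value functions. One requires $\Omega(2^H)$ episodes, and our algorithm solves the other in $\widetilde{\mathcal O}(H^3/\varepsilon^2)$ episodes (Proposition 7).

## 2. Episodic Reinforcement Learning under Entropic Risk

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Rewards $r_h(s,a)\in[0,1]$ are deterministic and known. The kernel $p$ is unknown, and we identify the MDP with it. A *row* is a triple $x=(h,s,a)$, with reward $r_x$ and next-state law $p_x$. There are $N=SAH$ rows. We write $qf$ or $q(f)$ for the mean of $f$ under $q$.

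**Policies and value functions.** Policies are deterministic and Markov. Under $\pi$, the trajectory has law $\mathbb P^\pi_p$, visits row $x_h$ at step $h$, and has return $R=\sum_h r_{x_h}$. Let $d^\pi_x$ be the probability of visiting $x$, and $\bar d_x=\max_\pi d_x^\pi$. With $\rho(q,f)=\beta^{-1}\log q(e^{\beta f})$, the optimal values satisfy
$$V^\star_h(s)=\max_a\big[r_x+\rho(p_x,V^\star_{h+1})\big],\qquad V^\star_{H+1}=0,$$
and $V^\pi$ satisfies the same recursion with $a=\pi_h(s)$. For both signs of $\beta$, $\rho(q,f)$ is nondecreasing in $f$. We set $v(p)=V_1^\star(s_1)$.

Let $G_{\max}$ be the largest return that has positive probability under some policy, and let $\bar G=\sum_h\max_{s,a}r_h(s,a)$. Thus $G_{\max}\le\bar G\le H$.

**Best policy identification (BPI).** An algorithm plays one policy per episode, stops after $\tau$ episodes and returns a policy $\hat\pi$.

**Definition 1 (PAC and certifying algorithms).** An algorithm is *$(\varepsilon,\delta)$-PAC* if, for every kernel $p$, with probability at least $1-\delta$ it stops and $v(p)-V_1^{\hat\pi}(s_1)\le\varepsilon$. It is *$(\varepsilon,\delta)$-certifying* if it also returns a number $\hat v$ and, with that probability,
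$$\hat v\le V^{\hat\pi}_1(s_1)\le v(p)\le\hat v+\varepsilon .$$

This is the policy certificate of Dann et al. (2019). The stopping rule of Essakine and Vernade provides one, and so does ours.

For probability vectors, let $\mathsf a(P,Q)=\sum\sqrt{PQ}$ be the affinity and $\mathsf h^2=1-\mathsf a$ the squared Hellinger distance.

**Definition 2 (Local testing time).** For kernels $p,q$, let $D(p,q)=\max_\pi\mathsf h^2(\mathbb P_p^\pi,\mathbb P_q^\pi)$. With $\sup\emptyset=0$, set
$$\mathcal T_\varepsilon(p)=\sup\Big\{\frac1{\max\{D(p,p^-),D(p,p^+)\}}\ :\ v(p^+)-v(p^-)>\varepsilon\Big\}.$$

This is an inverse Hellinger modulus (Donoho and Liu, 1991), localized as in Cai and Low (2015). The maximum over $\pi$ accounts for active data collection.

**Prior bounds in the forward model.** Write
$$\Psi(G)=\frac{\sinh^2(\beta G/2)}{\sinh^2(\beta\varepsilon/2)}=\frac{(e^{|\beta|G}-1)^2}{e^{|\beta|G}}\cdot\frac{e^{|\beta|\varepsilon}}{(e^{|\beta|\varepsilon}-1)^2}.$$
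For $|\beta|\varepsilon\le1$, the proof of Theorem 4 of Essakine and Vernade (2026) gives
$$\tau\lesssim\Lambda^2\Big[SAH\,\Psi(G_{\max})\log\tfrac{SAH}\delta+\frac{e^{|\beta|H}SAH^2}{|\beta|\varepsilon}\big(S+\log\tfrac{SAH}\delta\big)\Big],\tag{1}$$
where $\Lambda\asymp|\beta|H+\log\frac{SAH}{|\beta|\varepsilon}$. Their theorem keeps the first term by taking $\varepsilon$ small. To our knowledge, (1) is the best published bound for this problem.

**Prior bounds in other models.** For discounted MDPs with a generative model, Bahrami, Mortensen and Talebi (2026) match the worst-case exponent in the lower bound of Mortensen and Talebi (2025). For the expected return, Zhang et al. (2024) obtain the minimax rate at all accuracies. Chen and Zhang (2026) extend this to several rewards, and Zamir et al. (2026) remove the logarithms for small $\varepsilon$. Instance-dependent risk-neutral results include Khamaru et al. (2021), who use a local Hellinger benchmark with a generative model, and Wagenmaker et al. (2022) and Al-Marjani et al. (2023) in the forward model. Those bounds have lower-order terms that depend on the range of the values. After exponentiation that range is $e^{|\beta|H}$, so to find the exponent of an instance we have to avoid such terms altogether.

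## 3. Lower Bounds

We say that an algorithm *needs $n_0$ episodes on $p$* if $\mathbb P_p(\tau\le n)\ge4/5$ implies $n\ge n_0$. In that case $\mathbb E_p[\tau]\ge n_0/5$. The MDP *$p$ with outside option $c$* has one extra initial step, at which the agent either enters $p$ or takes a sure return $c$.

**Theorem 3 (every MDP).** *Fix any $p$, $\varepsilon>0$ and $\delta\le1/16$.*

1. *Every $(\varepsilon,\delta)$-certifying algorithm needs $\mathcal T_\varepsilon(p)/20$ episodes on $p$.*
2. *If such an algorithm has $\mathbb P_p(\tau\le n)\ge1-\delta$, then $n\ge\frac12(\mathcal T_{2\varepsilon}(p)-1)\log\frac1{6\delta}$.*
3. *For some $c\in[0,H]$, every $(\varepsilon/2,\delta)$-PAC algorithm needs $\mathcal T_\varepsilon(p)/40$ episodes on $p$ with outside option $c$.*

The worst case is described by the following quantity, in which $\beta$ keeps its sign:
$$\Gamma(G,\bar G)=\Psi(G)+\frac{e^{\beta\bar G}-1}{e^{\beta\varepsilon}-1}.$$

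**Theorem 4 (worst case, every accuracy).** *Let $S\ge8$, $A\ge2$, $\lfloor H/3\rfloor\ge\log_2S$ and $0\le G\le\bar G\le\lfloor H/3\rfloor$. Let $0<\varepsilon<\bar G$ and $\delta\le1/16$. There is an MDP with $G_{\max}\le G$ and $\sum_h\max r_h=\bar G$ on which every $(\varepsilon,\delta)$-PAC algorithm needs $c_0\,SAH\,\Gamma(G,\bar G)$ episodes, where $c_0>0$ is universal.*

Both theorems follow from two-point testing arguments, given in Appendix C. The second uses the tree of Domingues et al. (2021), as Essakine and Vernade do. It removes their restriction on $\varepsilon$ and adds the second term of $\Gamma$. That term is the cost of ruling out a rare transition to rewards that are in fact unreachable.

## 4. Algorithm and Matching Upper Bound

The testing time lets the learner use policies with poor returns. Our sampling rule therefore ignores the rewards and aims to cover all policies at once.

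**Phases and data.** Phase $j=1,2,\dots$ uses
$$\kappa=2^{-j},\qquad\ell=\lceil\log(10^4N^3j^2/\delta)\rceil,\qquad L=100\,\ell,$$
with a subscript $j$ when needed. The algorithm keeps a list $\Pi$ of policies and four separate streams of episodes. The *counting* stream persists across phases. The *planning*, *test* and *evaluation* streams are restarted in each phase by playing every policy of $\Pi$ once. A similar replay is used by Chen and Zhang (2026).

Let $c_x$ be the number of visits to $x$ in the counting stream. Let $n_x$ be the largest number of the form $2^iL$, $i\ge0$, that is at most $\max\{L,c_x/10\}$. A pair $z=(x,n)$ is a *slot*, and it is *active* while $n_x=n$. Every slot has a multiplier $k_z$, equal to $1$ at the start of the phase.

For $n>L$, let $\hat p_z,\tilde p_z,\check p_z$ be the empirical next-state laws over visits $n+1,\dots,2n$ to $x$ in the planning, test and evaluation streams. If these visits are missing, the algorithm aborts with an arbitrary output. Below, $z$ denotes the active slot of $x=(h,s,a)$.

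**Sampling rule.** Set $u_{H+1}=0$ and $u_h(s)=\max_aw_x$, where
$$w_x=1\ \text{ if }n_x=L,\qquad w_x=\min\Big\{1,\ \hat p_zu_{h+1}+\frac{3k_zL}{n_x}\Big\}\ \text{ otherwise}.\tag{2}$$
Bonuses of order $1/n$ for exploration come from Ménard et al. (2021). Theirs carry a factor $S$, which protects against the dependence of $u_{h+1}$ on the data. We instead raise the bonus of a row only when a test shows it is too small. An active slot with $n_x>L$ is *flagged* if
$$\tilde p_z\big(y-y^2/6\big)>\frac{k_zL}{n_x},\qquad\text{where } y=u_{h+1}-\hat p_zu_{h+1}.\tag{3}$$

**Certificate and stopping rule.** Let $\mathcal C_x=\{q:\mathsf h^2(\check p_z,q)\le L/n_x\}$ if $n_x>L$, and let $\mathcal C_x$ be the whole simplex otherwise. Starting from zero at step $H+1$, we run robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005):
$$\overline V_h(s)=\max_a\Big[r_x+\max_{q\in\mathcal C_x}\rho(q,\overline V_{h+1})\Big],\qquad\underline V_h(s)=\max_a\Big[r_x+\min_{q\in\mathcal C_x}\rho(q,\underline V_{h+1})\Big].\tag{4}$$
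Each inner problem optimizes a linear function over a convex subset of the simplex.

> **Algorithm 1: Local-BPI.** Start with $\Pi$ empty. For $j=1,2,\dots$:
>
> 1. Restart the planning, test and evaluation streams by replaying $\Pi$.
> 2. Repeat the following *pass*. Compute $u$ by (2).
>    - If some slots are flagged, add $1$ to each of their multipliers.
>    - Otherwise, if $u_1(s_1)>\kappa$, append a greedy policy for $w$ to $\Pi$ and play it once in each of the four streams.
>    - Otherwise, go to step 3.
> 3. Compute (4). If $\overline V_1(s_1)-\underline V_1(s_1)\le\varepsilon$, return a greedy policy $\hat\pi$ for $\underline V$ and $\hat v=\underline V_1(s_1)$.

**Theorem 5 (sample complexity).** *For all $\beta\ne0$, $\varepsilon>0$ and $\delta\in(0,1)$, Local-BPI is $(\varepsilon,\delta)$-certifying, hence $(\varepsilon,\delta)$-PAC. On every MDP $p$, with probability at least $1-\delta$, its certificate is valid and*
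$$\tau\le C\,SAH\;\mathcal T\,\log(2H)\,\log\frac{2SAH\log(3\mathcal T)}{\delta},\qquad\mathcal T=\max\{1,\mathcal T_\varepsilon(p)\},$$
*where $C$ is a universal constant.*

Theorems 3 and 5 differ by $SAH$ times logarithms. The bound contains no factor $\log\mathcal T$, which could be as large as $|\beta|H$. The next result, proved in Appendix D, makes it explicit.

**Proposition 6 (bounds on the testing time).** *For every MDP and every $\varepsilon>0$:*

*(a) $\mathcal T_\varepsilon\le32\,\Gamma(G_{\max},\bar G)$.*

*(b) $\mathcal T_\varepsilon\le2\,e^{\max\{\beta,0\}\bar G-\beta v(p)}/\tanh^2(\beta\varepsilon/4)$.*

*(c) If, for all $h\ge2$, every row at step $h$ has $\bar d_x\ge\mu$ and $V_h^\star$ has span at most $B$, then $\mathcal T_\varepsilon\le32H^2\sinh^2(\beta B/2)/(\mu\beta^2\varepsilon^2)$.*

*(d) Let $\mathcal T^\square$ be the supremum of the $t$ for which $v$ varies by more than $\varepsilon$ over the product set $\{q:\bar d_x\mathsf h^2(p_x,q_x)\le1/t\text{ for all }x\}$. Then $\mathcal T^\square/(15SH)\le\mathcal T_\varepsilon\le2\mathcal T^\square$.*

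**Comparison with (1).** By part (a), at every accuracy $\varepsilon<\bar G$,
$$\tau=\widetilde{\mathcal O}\Big(SAH\Big[\Psi(G_{\max})+\frac{e^{\beta\bar G}-1}{e^{\beta\varepsilon}-1}\Big]\Big).$$
Theorem 4 shows that both terms are necessary for all PAC algorithms. It also shows that the factor $SAH$ in Theorem 5 cannot be removed in general.

The first term is that of (1), with $\Lambda^2$ replaced by $\log(2H)$ up to an iterated logarithm. For $\beta>0$, the second term is smaller than that of (1) by a factor of at least $SH$. For $\beta<0$ it is at most $SAH\bar G/\varepsilon$, with no exponential at all. Part (b) shows further that, for $\beta<0$, the optimal value can replace $G_{\max}$ in the exponent. By part (d), the exponent of a given MDP can be evaluated by dynamic programming.

**Insight on the testing time.** Essakine and Vernade relate their rate to the $\chi^2$ divergence between the tilted and nominal trajectory laws. The following example shows that no quantity attached to the optimal policy alone determines the exponent.

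Take states $\{0,1\}$, $s_1=1$, actions *go* and *wait*, and $e^\beta=4$. State $0$ is absorbing. Playing *go* in state $1$ earns reward $1$ and stays in state $1$ with probability $1/2$. All other rewards are zero. In state $1$, *wait* leads to $0$ under $p^{\rm slow}$ and stays in $1$ under $p^{\rm fast}$.

**Proposition 7.** *Let $H\ge4$ and $\varepsilon\le1/5$. Both MDPs have $G_{\max}=H$ and the same functions $V_h^\star$, and always playing* go *is optimal in both. Every $(\varepsilon,1/16)$-PAC algorithm needs $\Omega(2^H)$ episodes on $p^{\rm slow}$. In contrast, $\mathcal T_\varepsilon(p^{\rm fast})=\mathcal O(H^2/\varepsilon^2)$.*

On $p^{\rm fast}$, the bound (1) is at least of order $4^H$, while Theorem 5 gives $\widetilde{\mathcal O}(H^3/\varepsilon^2)$. Waiting is never optimal, but it lets the learner observe late transitions that the optimal policy almost never reaches.

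## 5. Proof of Theorem 5

We work on the event $\mathcal E$ of Appendix A, which has probability at least $1-\delta$ and on which the algorithm never aborts. Define the coverage error
$$W=\max_\pi\mathbb E^\pi_p\Big[1\wedge\sum_{h=1}^H\frac L{n_{x_h}}\Big].$$
The next two lemmas are proved in Appendix B.

**Lemma 8 (coverage).** *On $\mathcal E$, each phase $j$ that starts reaches step 3 with $W\le3\kappa_j$, after appending $\mathcal O(2^jNL_j\log(2H))$ policies.*

For the counts at the end of a phase, let $\mathcal B_x=\{q:\mathsf h^2(p_x,q)\le5L/n_x\}$. These balls are centered at the true kernel. Define $V^+$ and $V^-$ as $\overline V$ and $\underline V$ in (4), with $\mathcal B_x$ in place of $\mathcal C_x$.

**Lemma 9 (sandwich).** *On $\mathcal E$, at the end of each phase, $V^-\le\underline V\le V^{\hat\pi}\le V^\star\le\overline V\le V^+$, where $\hat\pi$ is greedy for $\underline V$.*

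Lemma 9 shows that the certificate is valid when the algorithm stops.

To bound $\tau$, let $p_x^+$ and $p_x^-$ attain the inner maximum and minimum in the recursions for $V^+$ and $V^-$. These rows form two kernels with $v(p^\pm)=V_1^\pm(s_1)$. By Lemma 12 (Appendix E) and Lemma 8,
$$D(p,p^\pm)\le15\max_\pi\mathbb E_p^\pi\Big[1\wedge\sum_h\frac{5L}{n_{x_h}}\Big]\le75W\le225\cdot2^{-j}.$$
If the algorithm does not stop in phase $j$, Lemma 9 gives $v(p^+)-v(p^-)>\varepsilon$. The pair is then admissible in Definition 2, so $2^j\le225\,\mathcal T$.

Since $\mathcal T$ is finite by Proposition 6(a), there is a last phase $J$, and $2^J\le450\,\mathcal T$. Phase $j$ plays each policy of $\Pi$ at most four times. Therefore
$$\tau\lesssim\sum_{j\le J}\sum_{i\le j}2^iNL_i\log(2H)\lesssim2^JNL_J\log(2H),$$
which is the stated bound. $\square$

## 6. Discussion and Conclusions

The exponential cost of certified entropic BPI on a given MDP is the cost of its hardest local testing problem. The factor $e^{|\beta|G_{\max}}$ describes the worst case of this cost for small $\varepsilon$, and it can overstate the cost on a given MDP by an exponential factor.

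Three gaps remain. First, the instance-wise lower bound needs a certificate or an outside option. Without either, identification can be much easier, as it is when $A=1$. Second, the factor $SAH$ is necessary on some instances, and we have not determined the right polynomial factor on each one. Third, we have not optimized the constants or removed the logarithms. The techniques of Zamir et al. (2026) may help with the latter.

# Appendix

## A. Concentration Events

Let $\hat q$ be the empirical law of $n$ independent draws from $q$, and let $\lambda>0$ satisfy $\lambda|g-qg|\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E\exp\Big(\lambda n\big[\pm(\hat q-q)g-\lambda\operatorname{Var}_q(g)\big]\Big)\le1.\tag{5}$$
Hence, for each sign, $\pm(\hat q-q)g\le\lambda\operatorname{Var}_q(g)+t/(\lambda n)$ with probability at least $1-e^{-t}$.

**Sample tables.** Give each stream an independent i.i.d. table of next states for each row, with new tables at each restart. The $i$-th visit to a row reads entry $i$. The *ideal run* plays only the counting stream and reads $\hat p_z,\tilde p_z,\check p_z$ directly from the tables. It never aborts, and the real run agrees with it until the real run aborts.

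**Counts.** Let $\bar c_x=\sum_{\pi\in\Pi}d_x^\pi$. The event $\mathcal E^{\rm cnt}$ concerns the real run. It states that, at the start of every pass and for every $x$:

- $\bar c_x/2-\ell_1\le c_x\le2\bar c_x+\ell_1$;
- each of the other three streams has at least $\bar c_x/2-\ell_j$ visits to $x$.

We always have $c_x<20n_x$, and $c_x\ge10n_x$ when $n_x>L$. On $\mathcal E^{\rm cnt}$ it follows that
$$\bar c_x\le41n_x,\qquad n_x\le\max\{L,\bar c_x/4\}.\tag{6}$$
When $n_x>L$, the other streams have at least $\frac52n_x-\frac54\ell\ge2n_x$ visits, so the real run never aborts. We may therefore define the remaining events for the ideal run. In each phase we condition on the past, which fixes the initial values $n_x^0$.

**Planning.** Record the changes within a phase as a word over the $2N$ letters "double $n_x$" and "raise the multiplier of the active slot of $x$". Any word determines the active slots and their multipliers, and hence functions $u_h$ through (2). Put $m_\star=64N^2$.

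For a word $\sigma$, let $\mathcal Z(\sigma)$ be the set of slots active at some prefix of $\sigma$. For $z=(x,n)\in\mathcal Z(\sigma)$ with $n>L$, let
$$X_z=\max\ n\Big(|(\hat p_z-p_x)u_{h+1}|-\tfrac1{12}\operatorname{Var}_{p_x}(u_{h+1})\Big)_+,$$
where the maximum is over the prefixes at which $z$ is active. Set $X_z=0$ if $n=L$. The event $\mathcal E^{\rm plan}$ states that in every phase, for every word of length $m\le m_\star$,
$$\sum_{z\in\mathcal Z(\sigma)}X_z\le(N+m)L/4.\tag{7}$$

**Tests.** The event $\mathcal E^{\rm test}$ states that every test (3) performed at word length at most $m_\star$ satisfies
$$\big|(\tilde p_z-p_x)(y-y^2/6)\big|\le\tfrac1{12}p_x(y^2)+\frac{k_zL}{2n_x}.\tag{8}$$

**Evaluation.** The event $\mathcal E^{\rm eval}$ states that at the end of every phase, for every row and every $f\in\{V^\star_{h+1},\underline V_{h+1},V^+_{h+1},V^-_{h+1}\}$,
$$\min_{\mathcal B_x}\rho(\cdot,f)\le\min_{\mathcal C_x}\rho(\cdot,f)\le\rho(p_x,f)\le\max_{\mathcal C_x}\rho(\cdot,f)\le\max_{\mathcal B_x}\rho(\cdot,f).\tag{9}$$

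Let $\mathcal E$ be the intersection of these four events.

**Lemma 10.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* **Counts.** In any stream, let $c$ be a visit count and $\bar c$ its compensator. Both $e^{c-2\bar c}$ and $e^{\bar c/2-c}$ are supermartingales. Ville's inequality bounds the failure probability by $2Ne^{-\ell_1}+\sum_j3Ne^{-\ell_j}$.

**Planning.** We adapt the profile argument of Zhang et al. (2024). Fix a word of length $m\le m_\star$. At each prefix, $u_{h+1}$ depends only on the planning tables of steps after $h$. Given those tables, the $X_z$ of step $h$ are independent, because distinct slots use disjoint samples. By (5), each satisfies $\mathbb E\,e^{X_z/12}\le1+2(m+1)$ conditionally.

There are at most $N+m$ slots. Integrating out the steps in the order $h=1,\dots,H$ gives
$$\mathbb E\exp\Big(\sum_zX_z/12\Big)\le(2m+3)^{N+m}\le e^{\ell(N+m)}.$$
Since $L/48\ge2\ell$, (7) fails for this word with probability at most $e^{-\ell(N+m)}$. Summing over the $(2N)^m$ words of each length gives at most $2e^{-\ell}$ per phase.

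**Tests.** We apply the description-length argument of Dwork et al. (2015) and Blum and Hardt (2015) to each slot separately. Fix a slot $z$ and condition on all table entries except those defining $\tilde p_z$.

For $I\subset\{0,\dots,m_\star\}$, consider the run in which the test of $z$ is replaced by the rule "flag $z$ exactly when the word length is in $I$". This run does not read $\tilde p_z$, so it is now deterministic. When the ideal run tests $z$ with multiplier $k$ at a length $m\le m_\star$, it has so far agreed with such a run for a set $I$ of size $k-1$. The tested function is thus determined by $(I,m)$, and is one of at most $(m_\star+1)^k$ fixed functions.

The function $g=y-y^2/6$ satisfies $|g|\le\frac76|y|\le\frac76$. By (5) with $\lambda=1/17$ and $t=kL/34$, (8) fails for a fixed function with probability at most $2e^{-2k\ell}$. Sum over $k\ge1$ and over the at most $N(m_\star+1)$ relevant slots. The total per phase is at most $4N(65N^2)^2e^{-2\ell}\le2\cdot10^{-4}\delta/j^2$.

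**Evaluation.** Condition on the final $n_x$, which do not depend on the evaluation tables of the phase. If $n_x=L$, both sets are the simplex and (9) is trivial. Otherwise, each of the four functions $f$ is independent of $\check p_z$, since it uses evaluation samples only from later steps. Lemma 13 applied to $\pm e^{\beta f}$ gives (9), with failure probability at most $24Ne^{-\ell}$ per phase.

Since $Ne^{-\ell_j}\le10^{-4}\delta/j^2$, these probabilities sum to less than $\delta$. $\square$

## B. Algorithm Analysis

### B.1 Coverage: proof of Lemma 8

**What the test guarantees.** Consider a test that satisfies (8). Write $\xi=(p_x-\hat p_z)u_{h+1}$ and $\mathsf V=\operatorname{Var}_{p_x}(u_{h+1})$. Then $p_xy=\xi$ and $p_x(y^2)=\mathsf V+\xi^2$.

If the slot is not flagged, then $\xi-\frac14(\mathsf V+\xi^2)\le\frac32k_zL/n_x$. Since $\xi^2\le\xi$ when $\xi\ge0$, we get $\xi\le\mathsf V/3+2k_zL/n_x$. Hence
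$$\hat p_zu_{h+1}+\frac{3k_zL}{n_x}\ge p_xu_{h+1}-\frac{\mathsf V}3+\frac L{n_x}.\tag{10}$$

If the slot is flagged, then $n_x(\xi-\mathsf V/12)>k_zL/2$. So after the multiplier is raised,
$$k_z-1\le2X_z/L.\tag{11}$$
This also holds for slots that were never flagged.

**Start of a phase.** We argue by induction on $j$. The ratio $L/n_x$ lies between $\min\{1,10L/c_x\}$ and twice that number, and $L_j\le2L_{j-1}$. The ratio therefore grows by at most a factor $4$ when the phase changes. By the induction hypothesis, phase $j$ starts with $W\le12\kappa_{j-1}=24\kappa$. For $j=1$ this is trivial. Each term $L/n_x^0$ is at most $1$, so
$$\sum_xd^\pi_x\frac L{n_x^0}\le24H\kappa\qquad\text{for all }\pi.\tag{12}$$

**Length of a phase.** Consider the start of a pass at which the word $\sigma$ has length $m\le m_\star$. Let $K$ be the number of policies appended so far in the phase. Let $M=|\mathcal Z(\sigma)|$ and $F=\sum_z(k_z-1)$, so that $N+m=M+F$. By (7) and (11), $F\le(M+F)/2$. Therefore
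$$N+m=\sum_zk_z\le2M,\qquad\sum_zX_z\le ML/2.\tag{13}$$

When a policy $\pi$ was appended, each row $x=(h,s,\pi_h(s))$ satisfied
$$u_h(s)\le p_xu_{h+1}+\tfrac1{12}\operatorname{Var}_{p_x}(u_{h+1})+\frac{3k_zL+X_z}{n},$$
where $z=(x,n)$ is the slot that was active then. Lemma 11(a) gives
$$\kappa<u_1(s_1)\le5\sum_xd_x^\pi\,\frac{3k_zL+X_z}n.$$
By (6), the sum of $d_x^\pi$ over the policies appended while $(x,n)$ is active is at most $41n+1\le42n$. Summing over the $K$ policies and using (13),
$$K\kappa\le210\sum_z(3k_zL+X_z)\le1365\,ML.\tag{14}$$

We now bound $M$ in terms of $K$. Let $\bar c_x^0$ be the value of $\bar c_x$ at the start of the phase. By (6),
$$\frac{n_x}{n_x^0}\le11+\frac{\bar c_x-\bar c_x^0}{4n_x^0}.$$
By (12) and (14), the average of this ratio over the rows is at most $11+6HK\kappa/(NL)\le11+8190\,HM/N$. Since $M-N=\sum_x\log_2(n_x/n_x^0)$, Jensen's inequality gives
$$\frac MN\le\log_2\Big(2^{15}H\frac MN\Big)\le16+\log_2H+\frac M{2N}.$$
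Thus $M\le32N\log_2(2H)$.

By (13), $m+N\le64N\log_2(2H)\le m_\star$. A pass adds at most $N$ letters, so the condition $m\le m_\star$ holds at the next pass too, and by induction at all passes. By (14), $K=\mathcal O(NL\log(2H)/\kappa)$ throughout. Every pass but the last increases $m$ or $K$, so the phase ends.

**End of a phase.** In the last pass no slot is flagged and $u_1(s_1)\le\kappa$. By (2) and (10), the hypothesis of Lemma 11(b) holds for every policy with $b_x=L/n_x$. Hence $W\le3\kappa$. $\square$

### B.2 Certificate: proof of Lemma 9

We use backward induction, (9) and the monotonicity of $\rho(q,\cdot)$. If the claim holds at step $h+1$, then for every row at step $h$,
$$\rho(p_x,V^\star_{h+1})\le\max_{\mathcal C_x}\rho(\cdot,V_{h+1}^\star)\le\max_{\mathcal C_x}\rho(\cdot,\overline V_{h+1})\le\max_{\mathcal C_x}\rho(\cdot,V^+_{h+1})\le\max_{\mathcal B_x}\rho(\cdot,V^+_{h+1}),$$
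$$\min_{\mathcal B_x}\rho(\cdot,V^-_{h+1})\le\min_{\mathcal C_x}\rho(\cdot,V^-_{h+1})\le\min_{\mathcal C_x}\rho(\cdot,\underline V_{h+1})\le\rho(p_x,\underline V_{h+1})\le\rho(p_x,V^{\hat\pi}_{h+1}).$$
Adding $r_x$ and maximizing over $a$ gives $V_h^\star\le\overline V_h\le V_h^+$ and $V_h^-\le\underline V_h$. Taking $a=\hat\pi_h(s)$ in the second line gives $\underline V_h\le V_h^{\hat\pi}$. $\square$

## C. Lower Bounds

If $D(p,q)\le\kappa$, each episode has conditional affinity at least $1-\kappa$. Let $\mathbb P,\mathbb Q$ be the laws of the first $n$ episodes and the algorithm's randomness under $p,q$. For every event $E$ that these determine,
$$(1-\kappa)^n\le\mathsf a(\mathbb P,\mathbb Q)\le\sqrt{\mathbb P(E)\mathbb Q(E)}+\sqrt{1-\mathbb P(E)}.\tag{15}$$
If $\mathbb P(E)\ge2/5$ and $\mathbb Q(E)\le1/16$, the right side is below $0.95$, and so
$$n\kappa\ge1/20.\tag{16}$$

**Proof of Theorem 3.** Take a pair $p^\pm$ as in Definition 2, and let $\kappa$ be the larger of the two distances.

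For part 1, let $E^\pm=\{\tau\le n,\ v(p^\pm)\notin[\hat v,\hat v+\varepsilon]\}$. These two events cover $\{\tau\le n\}$, so one of them has probability at least $2/5$ under $p$. It has probability at most $\delta$ under the corresponding kernel. Apply (16) and take the supremum over pairs.

For part 2, take a pair for accuracy $2\varepsilon$. One of its members $q$ has $|v(q)-v(p)|>\varepsilon$. The event $E=\{\tau\le n,\ v(p)\in[\hat v,\hat v+\varepsilon]\}$ has probability at least $1-2\delta$ under $p$ and at most $\delta$ under $q$. By (15), $(1-\kappa)^n\le\sqrt{6\delta}$. Conclude with $-\log(1-\kappa)\le\kappa/(1-\kappa)$.

For part 3, choose the pair with $1/\kappa\ge\mathcal T_\varepsilon/2$ and let $c=(v(p^+)+v(p^-))/2$. Taking the option loses more than $\varepsilon/2$ under $p^+$, and declining it loses more than $\varepsilon/2$ under $p^-$. Argue as in part 1 with these two answers. $\square$

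**Proof of Theorem 4.** We first find two return laws, $P$ on $\{0,G\}$ and $Q$ on $\{0,G,\bar G\}$. We require $\mathsf h^2(P,Q)\le4/\Gamma$, and that the entropic value of $Q$ exceed that of $P$ by more than $\varepsilon$.

If $\Psi(G)$ is the larger term of $\Gamma$, then $\varepsilon<G$, because the other term exceeds $1$. Use the equality case of Lemma 14 with a gap slightly above $\varepsilon$. Otherwise, let $P$ be the point mass at $0$. Let $Q$ move to $\bar G$ a mass slightly above $(e^{\beta\varepsilon}-1)/(e^{\beta\bar G}-1)$.

Let $H_0=\lfloor H/3\rfloor$ and $d=\lfloor\log_2(S-3)\rfloor$. The agent starts in a waiting state and chooses a step $h\le H_0$ at which to leave it. It then descends a deterministic binary tree with $d$ levels. Its action at the leaf leads to one of three absorbing states, by step $2H_0+1$. These states pay totals $0$, $G$ and $\bar G$, spread evenly over the last $H_0$ steps. All other rewards are zero and spare states are unreachable.

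An *arm* is a choice of exit step, leaf and action. There are $U=H_02^{d-1}A\ge\max\{12,SAH/32\}$ arms, and each policy selects exactly one. In the reference MDP every arm has return law $P$, so $G_{\max}\le G$.

Suppose $\mathbb P(\tau\le n)\ge4/5$ in the reference MDP. Let $N_i$ be the number of pulls of arm $i$ in the first $\tau\wedge n$ episodes, and let $\hat\imath$ be the arm selected by $\hat\pi$. By averaging, some arm has $\mathbb E N_i\le2n/U$ and $\mathbb P(\hat\imath=i)\le2/U$. With $m=\lfloor10n/U\rfloor$, the event
$$E=\{\tau\le n,\ N_i\le m,\ \hat\imath\ne i\}$$
has probability at least $\frac45-\frac15-\frac16>\frac25$. If arm $i$ is given law $Q$, then $E$ has probability at most $\delta$.

The event $E$ is determined by the first $m$ outcomes of arm $i$ and by randomness whose law is unchanged. The argument for (16) therefore gives $m\,\mathsf h^2(P,Q)\ge1/20$. Hence $n\ge U\Gamma/800$. $\square$

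## D. Bounds on the Testing Time

Write $\gamma=|\beta|$, and let $p^\pm$ satisfy $D(p,p^\pm)\le\kappa$. We first record that, for every row with $\bar d_x>0$,
$$1-\mathsf a^2(p_x,p_x^\pm)\le2\kappa/\bar d_x.\tag{17}$$
To see this, take a policy that attains $\bar d_x$, and observe only whether $x$ is visited and which state follows. By data processing, $2\kappa\ge\bar d_x\|\sqrt{p_x}-c\sqrt{p_x^\pm}\|_2^2$ for some $c\ge0$. Now use (18) from Appendix E.

**Proof of Proposition 6.** (a) Assume $\kappa\le1/(32\Gamma)$. We show that $v(p^+)-v(p^-)\le\varepsilon$. Let $\pi$ be optimal for $p^+$, and let $Q^\pm$ be its trajectory laws under $p^\pm$. By the triangle inequality for $\mathsf h$, we have $1-\mathsf a^2(Q^+,Q^-)\le8\kappa$. Also $Q^+(R>G_{\max})\le2\kappa$, since this event is null under $p$.

With $R'=R\wedge G_{\max}$, we have $v(p^+)-v(p^-)\le\Delta_1+\Delta_2$, where
$$\Delta_1=\rho(Q^+,R')-\rho(Q^-,R'),\qquad\Delta_2=\rho(Q^+,R)-\rho(Q^+,R').$$
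Lemma 14 gives $\sinh(\gamma\Delta_1/2)\le\frac12\sinh(\gamma\varepsilon/2)$. Since $e^t-1=2e^{t/2}\sinh(t/2)$, it follows that $e^{\gamma\Delta_1}\le(1+e^{\gamma\varepsilon})/2$.

If $\beta>0$, then $Q^-(e^{\beta R'})\ge1$, and so
$$e^{\gamma(\Delta_1+\Delta_2)}\le e^{\gamma\Delta_1}+2\kappa(e^{\beta\bar G}-1)\le e^{\gamma\varepsilon}.$$
If $\beta<0$, then $Q^+(e^{\beta R'})\ge e^{\beta G_{\max}}$, and so
$$e^{-\gamma\Delta_2}\ge1-2\kappa(1-e^{\beta\bar G})\ge(1+e^{-\gamma\varepsilon})/2.$$
This again gives $e^{\gamma(\Delta_1+\Delta_2)}\le e^{\gamma\varepsilon}$.

(b) Let $Y=e^{\beta R}$, so that $Y\le e^{\max\{\beta,0\}\bar G}$. For the laws $P,Q$ of any policy under $p$ and $p^\pm$,
$$\big|\sqrt{QY}-\sqrt{PY}\big|\le\big\|\sqrt Y(\sqrt Q-\sqrt P)\big\|_2\le\sqrt{2\kappa e^{\max\{\beta,0\}\bar G}}=:t\,e^{\beta v(p)/2}.$$
Optimizing over policies, $e^{\beta(v(p^\pm)-v(p))/2}\in[1-t,1+t]$. If $t\le\tanh(\gamma\varepsilon/4)$, then $(1+t)/(1-t)\le e^{\gamma\varepsilon/2}$, and the two values differ by at most $\varepsilon$.

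(c) By (17) and Lemma 14, replacing a reachable row $p_x$ by $p_x^\pm$ changes $\rho(\cdot,V^\star_{h+1})$ by at most $\frac2\gamma\sinh(\gamma B/2)\sqrt{2\kappa/\mu}$. The map $\rho(q,\cdot)$ is $1$-Lipschitz in the sup norm. Hence $v(p^+)-v(p^-)$ is at most $2H$ times this amount.

(d) By (17) and (18), the ball $\{q:D(p,q)\le\kappa\}$ lies in the product set with $1/t=2\kappa$. Conversely, a policy uses at most $SH$ rows. By Lemma 12, the product set lies in the ball of radius $15SH/t$. $\square$

**Proof of Proposition 7.** Let $Z_h=e^{\beta V_h^\star}$. In both MDPs, $Z_h(0)=1$ and *go* gives $Z_h(1)+2=2(Z_{h+1}(1)+2)$, which beats *wait*. Hence $Z_h(1)=3\cdot2^{H+1-h}-2$.

*The slow MDP.* Put $h_0=H-3$ and $b=2^{H-4}$. Obtain $q$ from $p^{\rm slow}$ by changing state $1$ as follows. At step $h_0$, *go* leads to $0$ and *wait* leads to $1$. At later steps, *go* leads to $1$. State $1$ is occupied at step $h_0$ with probability at most $1/b$, so $D(p^{\rm slow},q)\le1/b$.

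The optimal exponential values are $48b-2$ under $p^{\rm slow}$ and $66b-2$ under $q$. A policy that waits in state $1$ at some step $h\le h_0$ obtains at most $3b-2$ under $p^{\rm slow}$. Any other policy obtains $6b-2$ under $q$. So no policy is $\varepsilon$-optimal for both. Apply (16) to the event that $\tau\le n$ and $\hat\pi$ is $\varepsilon$-optimal for $p^{\rm slow}$. This gives $n\ge b/20$.

*The fast MDP.* Every row other than those of state $0$ at step $1$, which are irrelevant, has $\bar d_x\ge1/2$. By (17) and (18), these rows of $p^\pm$ are within total variation $\eta=2\sqrt\kappa$ of the true rows.

Use the norm $\|Z\|=|Z(1)|+2|Z(0)|$, for which $\|Z_h\|=3\cdot2^{H+1-h}$. The exponential Bellman operator maps $(Z(1),Z(0))$ to $(\max\{2Z(1)+2Z(0),Z(1)\},Z(0))$, and it is $2$-Lipschitz. The perturbed operator differs from it at $Z$ by at most $6\eta\|Z\|$. By induction,
$$\|Z_1^\pm-Z_1\|\le3\cdot2^H\big((1+3\eta)^H-1\big).$$
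If $H\eta\le c\,\varepsilon$ for a small universal constant $c$, then $|v(p^\pm)-v(p^{\rm fast})|\le\varepsilon/2$. Hence $\mathcal T_\varepsilon=\mathcal O(H^2/\varepsilon^2)$. $\square$

## E. Technical Results

The vectors $\sqrt P$ and $\sqrt Q$ have unit length and inner product $\mathsf a$. For every $c\in\mathbb R$, we have the standard inequalities
$$\mathsf h^2\le1-\mathsf a^2\le\min\big\{2\mathsf h^2,\ \|\sqrt P-c\sqrt Q\|_2^2\big\},\qquad\mathsf h^2\le\mathrm{TV}\le\sqrt{1-\mathsf a^2}.\tag{18}$$

The first lemma absorbs variance terms into a quadratic potential, a device also used by Lee and Oh (2025).

**Lemma 11.** *Fix a policy $\pi$, numbers $b_x\ge0$, and functions $u_h:\mathcal S\to[0,1]$ with $u_{H+1}=0$. Write $x=(h,s,\pi_h(s))$, $\mathsf V_x=\operatorname{Var}_{p_x}(u_{h+1})$ and $\Sigma=\mathbb E_p^\pi[1\wedge\sum_hb_{x_h}]$.*

*(a) If $u_h(s)\le p_xu_{h+1}+\mathsf V_x/3+b_x$ for all $h,s$, then $u_1(s_1)\le5\Sigma$.*

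*(b) If for all $h,s$ either $u_h(s)=1$ or $u_h(s)\ge p_xu_{h+1}-\mathsf V_x/3+b_x$, then $\Sigma\le3u_1(s_1)$.*

*Proof.* (a) The function $\varphi(t)=t+t^2$ has slope in $[1,3]$ on $[0,1]$, and $p_x\varphi(u_{h+1})=\varphi(p_xu_{h+1})+\mathsf V_x$. Hence $\varphi(u_h(s))\le p_x\varphi(u_{h+1})+3b_x$.

Let $h^*$ be the first step at which $\sum_{i\le h}b_{x_i}>1$, or $H+1$ if there is none. By optional stopping,
$$u_1(s_1)\le\mathbb E_p^\pi\Big[3\sum_{h<h^*}b_{x_h}+2\cdot\mathbf 1\{h^*\le H\}\Big]\le5\Sigma.$$

(b) The function $\psi(t)=3t-t^2$ has slope in $[1,3]$ on $[0,1]$, and $p_x\psi(u_{h+1})=\psi(p_xu_{h+1})-\mathsf V_x$. So either $\psi(u_h(s))=2$ or $\psi(u_h(s))\ge p_x\psi(u_{h+1})+b_x$. Backward induction gives
$$\psi(u_h(s))\ge\mathbb E_p^\pi\Big[1\wedge\sum_{i\ge h}b_{x_i}\ \Big|\ s_h=s\Big].$$
Conclude with $\psi(t)\le3t$. $\square$

The next lemma is a clipped form of the subadditivity of $\mathsf h^2$ (Jayram, 2009; Foster et al., 2024).

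**Lemma 12.** $\mathsf h^2(\mathbb P_p^\pi,\mathbb P_q^\pi)\le15\,\mathbb E_p^\pi\big[1\wedge\sum_h\mathsf h^2(p_{x_h},q_{x_h})\big]$.

*Proof.* Let $u_h(s)$ be the squared Hellinger distance between the two trajectory laws started from $(h,s)$. Write $\mathsf h_x^2=\mathsf h^2(p_x,q_x)$ and $\bar u=p_xu_{h+1}$. Then
$$u_h(s)=\mathsf h_x^2+\sum_{s'}\sqrt{p_xq_x}\,u_{h+1}\le\mathsf h_x^2+\bar u+\sum_{s'}\sqrt{p_x}\,(\sqrt{q_x}-\sqrt{p_x})(u_{h+1}-\bar u).$$
By Cauchy–Schwarz, the last sum is at most $\sqrt{2\mathsf h_x^2\mathsf V_x}\le\mathsf V_x/3+\frac32\mathsf h_x^2$. Apply Lemma 11(a) with $b_x=3\mathsf h_x^2$. $\square$

A ball of radius $L/n$ around an empirical law need not contain the true law when $S$ is large. Along a fixed direction, however, it behaves as if it did. The proof uses the tilting of Honda and Takemura (2010) and a robust test in the style of Le Cam (1973) and Birgé (1983).

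**Lemma 13.** *Let $\check p$ be the empirical law of $n$ independent draws from a law $p$ on $\mathcal S$. Let $L=100\ell$, $\mathcal C=\{q:\mathsf h^2(\check p,q)\le L/n\}$ and $\mathcal B=\{q:\mathsf h^2(p,q)\le5L/n\}$. For any fixed $g:\mathcal S\to\mathbb R$, with probability at least $1-3e^{-\ell}$,*
$$pg\le\max_{q\in\mathcal C}qg\le\max_{q\in\mathcal B}qg.$$

*Proof.* Put $\alpha=\ell/n$.

**First inequality.** Let $y=g-pg$ and $b=\max y$, attained at $s^*$. If $b=0$, then $y=0$ on the support of $p$, and $q=\check p$ works.

Otherwise, for $0<\theta\le1/(2b)$, set $\zeta=\theta y/(1-\theta y)\in(-1,1]$. Since $py=0$,
$$p\zeta=p(\zeta-\theta y)=p\big(\zeta^2(1-\theta y)\big)\ge\tfrac12p(\zeta^2).$$
Choose the largest such $\theta$ with $p(\zeta^2)\le16\alpha$. By continuity, either $p(\zeta^2)=16\alpha$ or $\theta b=1/2$. Apply (5) with $\lambda=1/4$ to $\zeta$ and with $\lambda=1$ to $\zeta^2$. With probability at least $1-2e^{-\ell}$,
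$$\check p\zeta\ge\tfrac14p(\zeta^2)-4\alpha,\qquad\check p(\zeta^2)\le33\alpha.$$

Let $\nu$ be the measure $(1+\zeta)\check p$ plus a mass $8\alpha$ at $s^*$. Since $(1+\zeta)\theta y=\zeta$, we have
$$\theta\,\nu(y)=\check p\zeta+8\alpha\theta b\ge0$$
in both cases. So the normalization $q$ of $\nu$ satisfies $qg\ge pg$. Finally, by (18),
$$\mathsf h^2(\check p,q)\le\|\sqrt{\check p}-\sqrt\nu\|_2^2\le(\sqrt{33\alpha}+\sqrt{8\alpha})^2\le L/n.$$

**Second inequality.** Let $\mathcal Q$ be the closure of $\{q:qg>\max_{q'\in\mathcal B}q'g\}$, which we may assume is nonempty. It is convex and compact. The triangular discrimination
$$\Delta(p,q)=\sum\frac{(p-q)^2}{p+q}=\max_{\phi\in[-1,1]^{\mathcal S}}\big[2(p-q)\phi-(p+q)(\phi^2)\big]$$
satisfies $2\mathsf h^2\le\Delta\le4\mathsf h^2$. Hence $\Delta(p,q)\ge10L/n$ on $\mathcal Q$. The bracket is affine in $q$ and concave in $\phi$. By the minimax theorem, a single $\phi$ makes it at least $10L/n$ for all $q\in\mathcal Q$.

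Using $\phi/2$ in the variational formula for $\Delta(\check p,q)$, we get for all $q\in\mathcal Q$
$$\Delta(\check p,q)\ge\frac{5L}n+(\check p-p)(\phi-\phi^2/4)+\tfrac14p(\phi^2).$$
Since $|\phi-\phi^2/4|\le\frac54|\phi|$, we may apply (5) with $\lambda=1/7$. The last two terms then sum to at least $-7\alpha$ with probability at least $1-e^{-\ell}$. In that case $\Delta(\check p,q)>4L/n$ on $\mathcal Q$, so $\mathcal C$ does not meet $\mathcal Q$. $\square$

The last lemma is a form of Wielandt's inequality. It is a two-measure counterpart of the normalized variance bound in Essakine and Vernade (2026).

**Lemma 14.** *If $f$ takes values in an interval of length $B$, and $\gamma=|\beta|$, then*
$$\sinh\Big(\frac\gamma2\,|\rho(P,f)-\rho(Q,f)|\Big)\le\sinh\Big(\frac{\gamma B}2\Big)\sqrt{1-\mathsf a^2(P,Q)}.$$
*For every gap in $(0,B)$, equality is attained by two laws on the endpoints of the interval.*

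*Proof.* Assume $B>0$. We have $Y=e^{\beta f}\in[y_0,y_1]$ with $y_1/y_0=e^{\gamma B}$. Let $t=(Y-y_0)/(y_1-y_0)$, and write $Pt=\sin^2\theta$ and $Qt=\sin^2\phi$ with $\theta,\phi\in[0,\pi/2]$. Cauchy–Schwarz, applied separately with the weights $t$ and $1-t$, gives $\mathsf a(P,Q)\le\cos(\theta-\phi)$. Moreover,
$$PY-QY=(y_1-y_0)\sin(\theta+\phi)\sin(\theta-\phi),$$
and, by Cauchy–Schwarz again,
$$PY\cdot QY=(y_0\cos^2\theta+y_1\sin^2\theta)(y_1\sin^2\phi+y_0\cos^2\phi)\ge y_0y_1\sin^2(\theta+\phi).$$
Therefore
$$\frac{|PY-QY|}{\sqrt{PY\cdot QY}}\le\frac{y_1-y_0}{\sqrt{y_0y_1}}\,|\sin(\theta-\phi)|,$$
which implies the claim. For laws on the two endpoints with $\tan\theta\tan\phi=y_0/y_1$, every step is an equality. Along this curve the gap takes every value in $(0,B)$. $\square$
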